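# Testing bisimilarity from sample streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation metrics measure how differently two Markov chains behave, and vanish exactly when the chains are bisimilar. Calo et al. (2025) estimate them from streams of transitions, with a sample size cubic in the number $n$ of states, and use the estimates to recognize the model behind an observed chain. We determine how far the sample size for this recognition task can be reduced. Deciding whether a sampled chain is bisimilar to a known model or far from it takes $n^{4/3}$ transitions, up to logarithmic factors, and can be done in polynomial time. When both chains are available only through samples, it takes $n^{5/3}$ transitions, up to subpolynomial factors. The upper bounds need no mixing or separation assumptions, and are polynomial in the horizon and the inverse accuracy. The matching lower bounds apply to all algorithms at constant accuracy.

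## 1 Introduction

A basic question about a model of a stochastic system is whether it describes the system correctly. The model and the system often have different state spaces, so their transition matrices cannot be compared entry by entry. Bisimilarity (Larsen and Skou, 1991) is the standard notion of correctness in this situation, and bisimulation metrics (Ferns et al., 2004) quantify departures from it.

Calo et al. (2024) identified these metrics as optimal transport distances. Calo et al. (2025) then gave an algorithm, SOMCOT, that estimates the distance between chains on $\mathcal X$ and $\mathcal Y$ from $\widetilde O(|\mathcal X||\mathcal Y|(|\mathcal X|+|\mathcal Y|)H^2/\varepsilon^2)$ transitions, where $H$ is the effective horizon. Their model-selection experiments look for the candidate at distance zero from the environment, and Calo et al. (2026) build a model-fitting method on the same algorithm.

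In this paper, we find the sample complexity of telling distance zero from distance at least $\varepsilon$. For chains with at most $n$ states, the exponent is $4/3$ if one chain is known and $5/3$ if neither is. Both tests use polynomially fewer samples than the transition matrix has entries. If the correspondence between states were given, the two tasks would be identity and closeness testing on $n^2$ points, which take $n$ and $n^{4/3}$ samples. The unknown correspondence thus costs a factor $n^{1/3}$ in both cases.

The exponent $4/3$ has the following origin. A known model lets us locate the class of an observed state from few transitions, but classes that differ by one small atom remain confused. Such an atom produces more repeated successors than a large but diffuse modeling error does, which defeats the usual collision statistics. However, a model with $n$ states has only enough classes to explain one repetition at an arbitrary location. Our test therefore counts *pairs* of repetitions, and our lower bound shows that the resulting rate is optimal.

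Earlier statistical work on bisimulation mostly starts from an accurate empirical model. Kiefer and Tang (2021) use one to compute approximate quotients, and Tao et al. (2025) use one to estimate distances, with quadratically many samples per state. Learning a dense kernel takes order $n^2$ samples. Identity tests for Markov chains (Cherapanamjeri and Bartlett, 2019; Wolfer and Kontorovich, 2020) are cheaper, but compare chains on a common state space. We know of no earlier tight bounds for testing bisimilarity.

Several of our tools come from distribution testing. We use symbol splitting (Diakonikolas and Kane, 2016), unbiased quadratic statistics (Acharya et al., 2015), and the high-confidence closeness test of Diakonikolas et al. (2021). Our smoothing kernel is the exponential mechanism (McSherry and Talwar, 2007). The lower bounds build on the diffuse perturbations of Paninski (2008), and on the masking and moment-matching ideas of Batu et al. (2013) and Valiant (2011). Batu et al. also obtain the exponent $5/3$ for testing mixing, by running one closeness test per state.

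Section 2 defines the problem, Section 3 describes the tests, and Section 4 states the theorems. Section 5 constructs the hard instances, and Section 6 lists open questions. The appendices complete the proofs.

**Notation.** We write $\mathrm{TV}$ for total variation distance, $h^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$, and $\phi_\#p$ for the image of $p$ under $\phi$. The letter $C$ denotes sufficiently large absolute constants.

## 2 Preliminaries

Let $M_{\mathcal X}$ and $M_{\mathcal Y}$ be Markov chains on disjoint sets with $|\mathcal X|\le m\le n$ and $|\mathcal Y|\le n$, started at $x_0$ and $y_0$. For $z\in\mathcal S=\mathcal X\cup\mathcal Y$, let $P_z$ be the law of the next state. The ground cost $c$ is a known pseudometric on $\mathcal S$ bounded by one, such as an absolute difference of rewards. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$.

The bisimulation metric is the unique pseudometric $D:\mathcal S^2\to[0,1]$ with
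$$
D(z,z')=(1-\gamma)c(z,z')+\gamma W(P_z,P_{z'}),\tag{1}
$$
where $W$ is the Kantorovich distance induced by $D$ (Ferns et al., 2004). The value $d_\gamma=D(x_0,y_0)$ is the normalized optimal transport distance estimated by SOMCOT (Calo et al., 2024).

If $D(z,z')=0$, then $c(z,z')=0$, and $P_z,P_{z'}$ have a coupling supported on pairs at distance zero. Hence, if $d_\gamma=0$, every reachable $y$ has a state $\phi^*(y)\in\mathcal X$ with $D(\phi^*(y),y)=0$.

As in Calo et al. (2025), samples are independent transitions from the occupancy measure
$$
\nu_{\mathcal Y}(y,y')=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P[Y_t=y,\ Y_{t+1}=y'].
$$
Its first marginal $\nu$ satisfies $\gamma\nu P\le\nu$. The chain $M_{\mathcal X}$ is either known or sampled in the same way. A *test* must answer "bisimilar" when $d_\gamma=0$ and "far" when $d_\gamma\ge\varepsilon$, each with probability at least $2/3$.

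## 3 Bisimilarity from sample streams

### 3.1 Testing against a known model

For a large absolute constant $C_0$, set
$$
\zeta=\frac{\varepsilon}{C_0H},\quad \Lambda=10\log\frac n\zeta,\quad \sigma=\frac\zeta\Lambda,\quad s=\frac{m^{1/3}\Lambda}{\zeta^4},\quad \beta=\frac{8\Lambda}s,\quad \lambda=\frac{s^2}m .
$$
Since $m$ and $n$ are only upper bounds, we may increase them until $s^2\le m\le n$. This costs a factor polynomial in $H$, $1/\varepsilon$ and $\log n$.

**The encoder.** For each ordered pair $x,x'$, compute a 1-Lipschitz function $f:\mathcal X\to[0,1]$ with $P_xf-P_{x'}f=W(P_x,P_{x'})$. Let $\mathcal F$ collect these functions, and put $\bar f(u)=\min_x\{f(x)+u(x)\}$ for $u\in\mathbb R^{\mathcal X}$.

We maintain estimates $u_t(y)$ of the vectors $D(\cdot,y)$ and error bars $e_t(y)$, starting from $u_0=0$ and $e_0=1$. Each of $L=\lceil2H\Lambda\rceil$ rounds uses $K_1=CnsH^2\Lambda^3\zeta^{-4}$ fresh transitions. If $N_t(y)$ of them leave $y$, with empirical law $\widehat P_y$, we set
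$$
u_{t+1}(y)(x)=(1-\gamma)c(x,y)+\gamma\max_{f\in\mathcal F}\Big\{P_xf-\sum_{y'}\widehat P_y(y')\bar f(u_t(y'))\Big\},\tag{2}
$$
$$
e_{t+1}(y)=\gamma\widehat P_ye_t+\sqrt{2\Lambda/(N_t(y)+1)}.
$$
When $N_t(y)=0$, we take $\widehat P_y=0$ and $u_{t+1}(y)=0$. The encoder $\phi(y)$ is a minimizer of $u_L(y)$, except that $\phi(y_0)=x_0$. Put $\omega=4e_L/\sigma$.

**The symbols.** Let $\Psi_x$ be the distribution on $\mathcal X$ with $\Psi_x(a)\propto e^{-D(x,a)/\sigma}$. To *convert* a successor $y'$, we keep it with probability $e^{-\omega(y')}$ and replace it by a symbol drawn from $\Psi_{\phi(y')}$. The predicted and observed symbol frequencies are
$$
q_x=\sum_{x'}P_x(x')\Psi_{x'},\qquad p_y=\sum_{y'}P_y(y')e^{-\omega(y')}\Psi_{\phi(y')}.
$$

**Algorithm 1.** Compute $\phi$ and $\omega$, and run $m$ trials. Each trial draws $y\sim\nu$ and five independent batches of $\mathrm{Poi}(s)$ successors of $y$.

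1. Flag each $y'$ in batch 1 with probability $(1-e^{-2\omega(y')})^2$. Skip the trial if there is a flag, if $\omega(y)>\zeta/2$, or if $c(\phi(y),y)>\zeta$.
2. Convert the other batches. Among the $q_x$ with $\mathrm{TV}(q_x,q_{\phi(y)})\le\zeta$, let $q$ maximize the likelihood of batch 2.
3. Split each symbol $a$ into $\lceil mq(a)\rceil$ equally likely copies, in the remaining batches and in all frequency vectors. There are now at most $2m$ symbols, and $q\le1/m$.
4. Skip the trial if more than $\Lambda/\zeta^2$ observations in batch 3 share their symbol with another observation in that batch.
5. Let $V_x=\{a:q_x(a)>4/m\}$. Call $(a,b)$ *explained* if some $x$ with $h^2(q_x,q)\le\beta$ has $a,b\in V_x$ and $q_x(a)q_x(b)>\beta/m$.
6. From the counts in batch 4, form $Z_a=(N_a-sq(a))^2-N_a$. Form $Z'_a$ from batch 5 likewise, and compute $T=\sum Z_aZ'_b$ over all unexplained ordered pairs.

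Answer "far" if more than $4\zeta m$ trials are skipped, or if the statistics $T$ sum to at least $\theta=m\zeta^5\lambda^2/4$. Otherwise answer "bisimilar".

**The batches.** The successors come from a separate pool of $Cns\Lambda\zeta^{-2}$ transitions. Each trial reserves $\lceil10s\rceil$ unused transitions leaving its state, and is skipped if there are too few.

### 3.2 Testing with two streams

Call a partition $\psi$ of $\mathcal S$ *admissible* if $x_0$ and $y_0$ share a block and $c$ vanishes within blocks. The chains are bisimilar exactly when some admissible partition makes $\psi_\#P_z$ constant on blocks.

For a fixed $\psi$, checking this reduces to comparing two distributions on $O(n^2)$ points. We run all these comparisons on the same data, each with failure probability $n^{-O(n)}$, and answer "bisimilar" if one passes. Appendix B gives the details.

## 4 Analysis

**Theorem 1 (known model).**

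*(a) Algorithm 1 is a test that uses $nm^{1/3}\,\mathrm{poly}(H,1/\varepsilon,\log n)$ samples and polynomially many arithmetic operations.*

*(b) For every $\gamma\in[1/2,1)$, $\varepsilon\le1/40$ and large $n$, there are a model with at most $n$ states and a cost for which every test needs $\Omega((n/\log n)^{4/3})$ samples.*

**Theorem 2 (two streams).**

*(a) There is a test with sample size*
$$
O\big(n^{5/3}(H/\varepsilon)^{4/3}\log^{1/3}n+n^{3/2}(H/\varepsilon)^2\log^{1/2}n\big).
$$

*(b) For every $\gamma\in[1/2,1)$ and $\varepsilon\le1/40$, every test for chains with at most $n$ states needs $n^{5/3}2^{-O(\sqrt{\log n})}$ samples.*

By majority voting, an additional factor $O(\log(J/\delta))$ tests $J$ candidate models simultaneously with confidence $1-\delta$. If one candidate is bisimilar to the environment, this returns a candidate within distance $\varepsilon$.

Theorem 1(a) rests on three lemmas, proved in Appendix A. Call $y$ *faulty* if $c(\phi(y),y)>\zeta$ or $\Delta(y)>2\zeta$, where $\Delta(y)=\sum_a(q_{\phi(y)}(a)-p_y(a))_+$.

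**Lemma 1.** *We always have $\mathbb E\sum_y\nu(y)\omega(y)^2\le\zeta^2/s$. If $d_\gamma=0$, then with probability at least $1-\zeta$, every reachable $y$ satisfies $D(\phi(y),y)\le\sigma\omega(y)/2$.*

**Lemma 2.** *If $d_\gamma\ge\varepsilon$, the faulty states have $\nu$-mass at least $10\zeta$.*

**Lemma 3.** *Condition on everything except batches 4 and 5. Outside an event of probability $O(\zeta)$, the following hold.*

*(i) Every unskipped trial has $\mathbb ET\ge0$ and $\operatorname{Var}T\le C\Lambda^5\zeta^{-10}(\mathbb ET+\lambda)$.*

*(ii) Every unskipped trial at a faulty state has $\mathbb ET\ge\zeta^4\lambda^2/8$.*

*(iii) If $d_\gamma=0$, at most $4\zeta m$ trials are skipped, and the others have $\mathbb ET\le C\zeta^{12}\lambda^2$.*

*Proof of Theorem 1(a).* If $d_\gamma=0$, the conditional mean of $\sum T$ is at most $\theta/2$. If $d_\gamma\ge\varepsilon$, at least $8\zeta m$ trials are at faulty states with probability $1-O(\zeta)$. Then either too many are skipped or the conditional mean is at least $2\theta$.

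The statistics are conditionally independent, $\theta\le m\lambda$, and $m\lambda^3=\Lambda^6\zeta^{-24}$. Chebyshev's inequality therefore bounds the remaining error probability by
$$
C\Lambda^5\zeta^{-10}\,\frac{m\lambda}{\theta^2}=O(\zeta^4).
$$
The total error is $O(\zeta)$, which is below $1/3$ for large $C_0$. The metric on $\mathcal X$ is computable in polynomial time (Chen et al., 2012), and so are the remaining steps. ∎

## 5 Hard instances

A nonnegative matrix $A$ defines a chain $M(A)$. From its initial state, the chain moves to a row with probability proportional to the row sum. It then moves to a column with probability proportional to the entry, and stays there. Columns have distinct labels, all other states share a further label, and $c$ indicates unequal labels.

Let $\bar A_i$ be the normalized $i$th row. We use three immediate facts.

- If the normalized random row has the same law in $M(A)$ and $M(A')$, then $d_\gamma=0$.
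- In general, $d_\gamma\ge\gamma^2\,\mathbb E_j\min_i\mathrm{TV}(\bar A_i,\bar A'_j)$, where $j$ is the random row of $M(A')$.
- A *count matrix* with independent $\mathrm{Poi}(A_{ia})$ entries and total at least $K$ yields $K$ occupancy samples. Indeed, its observations in random order are independent trajectories, which we can stop at geometric times.

It thus suffices to construct bisimilar and far instances whose count matrices have laws at total variation distance $o(1)$.

**A known model.** Put
$$
k=\lceil6\log n\rceil,\quad M=\lfloor n/(3k)\rfloor,\quad \mu=M^{-2/3}/k,\quad \tau=\mu\sqrt M/2 .
$$
There are $M$ columns and three kinds of rows:

| Kind | Entries |
|---|---|
| Large spike at $a$ | $\mu\mathbf 1+\mathbf e_a$ |
| Small spike at $a$ | $(\mu-\tau/M)\mathbf 1+\tau\mathbf e_a$ |
| Diffuse | $\mu+\mu^2/4\pm\mu/2$, with independent fair signs |

The model has one large and one small spike at each column. The bisimilar environment has $k$ copies of every model row, in uniformly random order. The far environment replaces its $kM$ small-spike rows by independent diffuse rows.

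Every normalized model row is within $o(1)$ of uniform. With probability $1-o(1)$, all diffuse rows are at distance $1/4+o(1)$ from uniform and carry mass $1/2+o(1)$. The far environment then has $d_\gamma\ge\gamma^2/10\ge1/40$. Both environments have total intensity $(2+o(1))M^{4/3}$, so Theorem 1(b) follows from the next statement, proved in Appendix C.

**Proposition 1.** *The count matrices of the two environments are at total variation distance $o(1)$.*

**Two unknown chains.** Put $r=\lceil5\sqrt{\log_2n}\rceil$, $g=2^r$, $M=\lfloor n/3\rfloor$ and $\mu=M^{-1/3}/g^2$. On $\Gamma=\mathbb F_2^{r+1}$, write $\chi_\xi(u)=(-1)^{\xi\cdot u}$. Fix $\xi^*\ne0$ and let $\Gamma_0=\{u:\chi_{\xi^*}(u)=1\}$. Choose a list $\Xi$ of $8(r+1)$ nonzero vectors with two properties:

- No sublist of at most $r/20$ vectors sums to $\xi^*$.
- Every $u\ne0$ has $\chi_\xi(u)=-1$ for at least a quarter of the list.

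For large $r$, a uniformly random list works. There are at most $2^{r/2}$ short sublists, each summing to $\xi^*$ with probability at most $2^{-r-1}$. By Hoeffding's inequality, the second property fails with probability at most $(2/e)^{r+1}$. A zero vector appears with probability $o(1)$.

Each matrix has $M$ columns and $\lfloor M/g\rfloor$ groups of rows, with the rows in a group indexed by $u\in\Gamma_0$. Each group draws an independent shift $w$. It is uniform on $\Gamma_0$ in the bisimilar case, and on $\Gamma\setminus\Gamma_0$ in the far case.

Independently for each group and column $a$, with probability $g\mu$, all $2g$ entries in the two matrices equal $1/g$. Otherwise we draw $\xi\in\Xi$ and a sign $\eta$ uniformly, and set
$$
A_{ua}=\mu(1+\eta\chi_\xi(u)),\qquad A'_{ua}=\mu(1+\eta\chi_\xi(u+w)).
$$

In the bisimilar case, $A'$ is a row permutation of $A$. In the far case, fix the shifts and any row of each matrix. Independently across columns, their entries equal $(2\mu,0)$ with probability at least $1/8-o(1)$. By Chernoff bounds, with probability $1-o(1)$, all row sums are $(2+o(1))M\mu$ and all such pairs of normalized rows are at distance at least $1/10$. Hence $d_\gamma\ge1/40$.

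Each matrix has total intensity $(2+o(1))M^{5/3}/g^2$, so Theorem 2(b) follows from the next statement, proved in Appendix D.

**Proposition 2.** *The laws of the pair of count matrices in the two cases are at total variation distance $o(1)$.*

**Binary rewards.** If $H\ge\log n$, two reward values suffice for both lower bounds. Replace each column state by a deterministic cycle of length $\ell=O(\log n)$ that spells a word from a binary code of relative distance $1/4$. Distinct columns are then at distance at least $\gamma^\ell/4=\Omega(1)$. After adjusting the number of states, the same bounds hold for a smaller absolute $\varepsilon$.

## 6 Discussion

For recognizing a correct model, the cubic sample size of SOMCOT can be lowered to $n^{4/3}$ or $n^{5/3}$, depending on whether the model is known, and neither exponent can be lowered further. Our tests decide whether the distance vanishes. They do not estimate a positive distance, and they rely on the ground cost being a pseudometric.

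Several questions remain. The two-stream test takes exponential time, and we do not know whether a polynomial-time test attains its rate. We have not determined the optimal dependence on $H$ and $\varepsilon$, or the subpolynomial factor in Theorem 2. Finally, our lower bounds concern chains of comparable size, and the rate $nm^{1/3}$ may be improvable for much smaller models.

## References

- J. Acharya, C. Daskalakis, G. Kamath. Optimal testing for properties of distributions. NeurIPS, 2015.
- T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, P. White. Testing closeness of discrete distributions. *J. ACM*, 2013.
- S. Calo, A. Jonsson, G. Neu, L. Schwartz, J. Segovia-Aguas. Bisimulation metrics are optimal transport distances, and can be computed efficiently. NeurIPS, 2024.
- S. Calo, A. Jonsson, G. Neu, L. Schwartz, J. Segovia-Aguas. Distances for Markov chains from sample streams. arXiv:2505.18005, 2025.
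- S. Calo, A. Zhang, J. Segovia-Aguas, A. Jonsson. Differentiating bisimulation metrics. arXiv:2609.37239, 2026.
- D. Chen, F. van Breugel, J. Worrell. On the complexity of computing probabilistic bisimilarity. FoSSaCS, 2012.
- Y. Cherapanamjeri, P. L. Bartlett. Testing Markov chains without hitting. arXiv:1902.01999, 2019.
- I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, E. Price. Optimal testing of discrete distributions with high probability. STOC, 2021.
- I. Diakonikolas, D. M. Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.
- N. Ferns, P. Panangaden, D. Precup. Metrics for finite Markov decision processes. UAI, 2004.
- S. Kiefer, Q. Tang. Approximate bisimulation minimisation. arXiv:2110.00326, 2021.
- K. G. Larsen, A. Skou. Bisimulation through probabilistic testing. *Information and Computation*, 1991.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
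- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- Z. Tao, W. Xu, X. You. A generalized bisimulation metric of state similarity between Markov decision processes. arXiv:2509.18714, 2025.
- P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.
- G. Wolfer, A. Kontorovich. Minimax testing of identity to a reference ergodic Markov chain. AISTATS, 2020.

## A Analysis of Algorithm 1

We use two properties of the smoothing kernel:
$$
\Psi_x\le e^{2D(x,x')/\sigma}\Psi_{x'},\qquad \sum_a\Psi_x(a)D(x,a)\le\sigma\log m\le\zeta.\tag{3}
$$
The first follows from the triangle inequality. For the second, $\Psi_x$ minimizes expected distance minus $\sigma$ times entropy, and the point mass at $x$ has value zero. The first property and (1) give
$$
\mathrm{TV}(q_x,q_{x'})\le2W(P_x,P_{x'})/\sigma\le4D(x,x')/\sigma.\tag{4}
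$$

### A.1 Proof of Lemma 1

Write $\|e\|^2=\mathbb E\sum_y\nu(y)e(y)^2$. Since each round uses fresh samples, Jensen's inequality and $\gamma\nu P\le\nu$ give $\|\gamma\widehat Pe_t\|\le\sqrt\gamma\,\|e_t\|$. Also, $\mathbb E[1/(N_t(y)+1)]\le1/(K_1\nu(y))$. Therefore
$$
\|e_L\|\le\gamma^{L/2}+2H\sqrt{2\Lambda n/K_1}\le\frac{\zeta^2}{4\Lambda\sqrt s},
$$
which is the first claim.

Suppose $d_\gamma=0$, and let $u^*(y)=D(\cdot,y)$ for reachable $y$. Then $\bar f(u^*(y))=f(\phi^*(y))$ and $P_y(f\circ\phi^*)=P_{\phi^*(y)}f$. By the choice of $\mathcal F$, the vectors $u^*$ satisfy (2) with $P_y$ in place of $\widehat P_y$.

By Hoeffding's inequality, except with probability $2Lnm^2e^{-2\Lambda}\le\zeta$,
$$
|(\widehat P_y-P_y)(f\circ\phi^*)|\le\sqrt{\Lambda/N_t(y)}
$$
for all rounds, visited states and $f\in\mathcal F$. Each $\bar f$ is 1-Lipschitz in the maximum norm, so induction gives $\|u_t(y)-u^*(y)\|_\infty\le e_t(y)$. Comparing $\phi(y)$ with $\phi^*(y)$ yields $D(\phi(y),y)\le2e_L(y)=\sigma\omega(y)/2$. At $y_0$, the distance is zero. ∎

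### A.2 Proof of Lemma 2

Let $v(y)=D(\phi(y),y)$. Equation (1) and the triangle inequality give
$$
v(y)\le(1-\gamma)c(\phi(y),y)+\gamma W(P_{\phi(y)},\phi_\#P_y)+\gamma P_yv .
$$
By (3), smoothing moves each of the two distributions by at most $\zeta$. The smoothed version of $\phi_\#P_y$ dominates $p_y$, so the Kantorovich distance is at most $2\zeta+\Delta(y)$. If the faulty states have mass $\rho$, unrolling from $y_0$ gives
$$
\varepsilon\le\mathbb E_\nu\,c(\phi(y),y)+H\,\mathbb E_\nu[2\zeta+\Delta(y)]\le5H\zeta+2H\rho .
$$
Thus $\rho\ge10\zeta$ when $C_0\ge25$. ∎

### A.3 Proof of Lemma 3

Whether a reserve is filled depends only on the sampled source states. With probability at least $1-me^{-s}$, no filled reserve runs out. We may therefore treat the batches as independent Poisson samples.

Fix a trial and write $p=p_y$. After splitting, the symbol counts are independent Poisson variables with means $\mu_a=sp(a)$. Put $d_a=s^2(p(a)-q(a))^2$, and let $U$ be the symmetric set of unexplained pairs. Poisson moments give
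$$
\mathbb EZ_a=d_a,\qquad v_a:=\operatorname{Var}Z_a=2\mu_a^2+4\mu_ad_a,\qquad \mathbb ET=\sum_{(a,b)\in U}d_ad_b\ge0 .
$$

**Part (i).** Step 4 thresholds $R=\sum_aN_a\mathbf 1\{N_a\ge2\}$. For $N\sim\mathrm{Poi}(\mu)$,
$$
\mathbb Ee^{-N\mathbf 1\{N\ge2\}}\le e^{-\min(\mu,\mu^2)/C}.
$$
For $\mu\le4$, this follows by considering the event $N=2$. For $\mu>4$, use $N\mathbf 1\{N\ge2\}\ge N-1$.

By Markov's inequality, except with probability $me^{-\Lambda}$, every trial passing step 4 has $\sum_a\min(\mu_a,\mu_a^2)\le B:=C\Lambda/\zeta^2$. Then $\mu_a\le B$ and $\sum_ad_a\le2B^2$. With $w_a=s^2q(a)^2$, we also have $\sum_aw_a\le\lambda\le1$ and $v_a\le8B(d_a+w_a)$. Consequently,
$$
\begin{aligned}
\operatorname{Var}T&=\sum_{(a,b)\in U}v_av_b+2\sum_av_a\Big(\sum_{b:(a,b)\in U}d_b\Big)^2\\
&\le64B^2(\mathbb ET+4B^2\lambda+\lambda^2)+32B^3(\mathbb ET+2B^2\lambda)\\
&\le CB^5(\mathbb ET+\lambda).
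\end{aligned}
$$

**Part (ii).** On $V_x$ we have $q\le q_x/4$. Hence
$$
h^2(q_x,q)\le\beta\quad\Longrightarrow\quad q_x(V_x)\le4\beta.\tag{5}
$$
Each $x$ therefore explains at most $16\beta m$ pairs, and at most $16\beta m^2$ pairs are explained in total.

An unskipped faulty trial has $\sum_a(q(a)-p(a))_+\ge\Delta(y)-\zeta\ge\zeta$. The numbers $s^2(q(a)-p(a))_+^2$ are at most $d_a$ and at most $s^2/m^2$. By Cauchy–Schwarz, they sum to at least $\lambda\zeta^2/2$. Thus
$$
\mathbb ET\ge\lambda^2(\zeta^4/4-16\beta)\ge\lambda^2\zeta^4/8,
$$
because $\beta=8\zeta^4m^{-1/3}$ and $m\ge s^2$ is large.

**Part (iii).** Work on the event of Lemma 1, and put $q^*=q_{\phi^*(y)}=\sum_{y'}P_y(y')\Psi_{\phi^*(y')}$. By (3),
$$
e^{-2\omega(y')}\Psi_{\phi^*(y')}\le e^{-\omega(y')}\Psi_{\phi(y')}\le\Psi_{\phi^*(y')} .
$$
Averaging and applying Cauchy–Schwarz gives
$$
p\le q^*,\qquad \sum_a\frac{(p(a)-q^*(a))^2}{q^*(a)}\le\kappa_y:=\sum_{y'}P_y(y')(1-e^{-2\omega(y')})^2.\tag{6}
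$$
A trial has no flag with probability $e^{-s\kappa_y}$. So, except with probability $me^{-\Lambda}$, every trial passing step 1 has $\kappa_y\le\Lambda/s$. By (4), $q^*$ is a candidate in step 2 of each such trial.

For a candidate $q_x$, put $h=h(q_x,q^*)$. The expected square root of its likelihood ratio against $q^*$ is
$$
\exp\Big(s\sum_ap(a)\big(\sqrt{q_x(a)/q^*(a)}-1\big)\Big)\le e^{s(-h^2/2+h\sqrt{\kappa_y})}\le e^{\Lambda-sh^2/4}.
$$
Hence, except with probability $m^2e^{-\Lambda}$, every selected $q$ has $h^2(q,q^*)\le\beta$. Splitting preserves this bound and (6).

Let $V=V_{\phi^*(y)}$. Outside $V$, all of $p,q,q^*$ are at most $4/m$, so these two bounds give $\sum_{a\notin V}(p(a)-q(a))^2\le19\beta/m$. On $V$, we have $|p-q|\le q^*$, and $q^*(V)\le4\beta$ by (5). Unexplained pairs in $V^2$ have $q^*(a)q^*(b)\le\beta/m$. Separating pairs with zero, one or two members in $V$,
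$$
\mathbb ET\le s^4\Big[\Big(\frac{19\beta}m\Big)^2+2\cdot\frac{19\beta}m\cdot16\beta^2+\frac\beta m\cdot16\beta^2\Big]\le Cm\beta^3\lambda^2=O(\zeta^{12}\lambda^2).
$$

It remains to bound the probability of skipping, outside the exceptional events above.

- **Reserves.** By Chernoff bounds, with probability $1-O(\zeta)$, every $y$ with $\nu(y)\ge\zeta^2/n$ occurs in at most $2m\nu(y)+2\Lambda$ trials and has at least half its expected count in the pool. All its reserves are then filled. The other states have mass at most $\zeta^2$.
- **Step 1.** By Lemma 1, $\omega(y)>\zeta/2$ has probability at most $4/s\le\zeta^2$. Since $\nu P\le2\nu$, a flag has probability at most $s\,\mathbb E\kappa_y\le8\zeta^2$. The cost check adds nothing, as $c(\phi(y),y)\le HD(\phi(y),y)\le\omega(y)$.
- **Step 4.** We have $\mathbb ER\le4s\beta+4s^2/m\le36\Lambda$, so this step skips with probability at most $36\zeta^2$.

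By Markov's inequality, more than $4\zeta m$ trials are skipped with probability $O(\zeta)$. ∎

## B Proof of Theorem 2(a)

Diakonikolas et al. (2021) prove that equality of two unknown distributions on $N$ points can be distinguished from total variation distance at least $\zeta$, with error probability $\delta$, using
$$
O\Big(N^{2/3}\log^{1/3}(1/\delta)\,\zeta^{-4/3}+\big(\sqrt{N\log(1/\delta)}+\log(1/\delta)\big)\zeta^{-2}\Big)
$$
samples. Let $K$ be this number, with a large constant, for $N=4n^2$, $\zeta=\varepsilon/(5H)$ and $\delta=(2n)^{-2n}/10$.

Mix the two streams equally, and let $\rho$ be the law of the source state. With high probability, a pilot sample of size $O(n\log n/\zeta)$ finds a set $F$ containing all states of mass at least $\zeta/(2n)$ and none of mass below $\zeta/(8n)$. Thus $\rho(F^c)\le\zeta$. Discard transitions whose source is outside $F$, and write $\bar\rho=\rho(\cdot\mid F)$.

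Draw three samples, of sizes $K$, $K$ and $2K$. By Chernoff bounds, with high probability every state is a source in the third sample at least as often as in the second. The same then holds for all blocks of all partitions.

Fix an admissible $\psi$. Let $Q_z$ be the $\bar\rho$-average of $\psi_\#P_{z'}$ over the block of $z$. For a block missing $F$, choose any common value. We form two sets of observations.

- The first sample gives pairs $(z,b)$ with law $\bar\rho(z)\,\psi_\#P_z(b)$.
- For each source $z$ in the second sample, take the next unused transition of the third sample whose source is in the same block, and record the block $b$ of its successor. With an unlimited third sample, these pairs are independent with law $\bar\rho(z)Q_z(b)$. On the event above, the limit is never exceeded.

Apply the cited test to these two sets. Their laws are at distance $\mathbb E_{\bar\rho}\Delta_\psi$, where $\Delta_\psi(z)=\mathrm{TV}(\psi_\#P_z,Q_z)$. There are at most $(2n)^{2n}$ partitions, so with probability at least $2/3$ all sampling events hold and all comparisons are correct.

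If $d_\gamma=0$, the partition into classes at distance zero passes. Conversely, a passing partition has $\mathbb E_\rho\Delta_\psi\le2\zeta$. Couple the next blocks maximally for as long as the chains share a block. They first separate at time $t+1$ with probability at most $\mathbb E\Delta_\psi(X_t)+\mathbb E\Delta_\psi(Y_t)$, and incur no cost before that. Hence
$$
d_\gamma\le\sum_{t\ge0}\gamma^{t+1}\big(\mathbb E\Delta_\psi(X_t)+\mathbb E\Delta_\psi(Y_t)\big)\le2H\,\mathbb E_\rho\Delta_\psi\le4H\zeta<\varepsilon.\qquad∎
$$

## C Proof of Proposition 1

A *background row* has independent $\mathrm{Poi}(\mu)$ entries. We first reduce both experiments to background rows with a few planted counts. We then show that the large spikes mask the remaining difference. The parameters satisfy $\tau^4/\mu=O(k^{-3})$, $M\tau^6=O(k^{-6})$ and $k^2\tau\to0$.

### C.1 Small spikes

Before shuffling, divide the small-spike rows into $k$ groups of $M$. Within each group, assign the spike locations by a uniform permutation. Each spike contributes a count $J\sim\mathrm{Poi}(\tau)$.

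In one group, condition on the positions and values of all $J\ge2$, and subtract them. Let $M'$ spikes remain. With probability $1-o(1/k)$, we have $M'\ge(1-\tau^2)M$.

The remaining matrix has independent $\mathrm{Poi}(\mu_0)$ entries, where $\mu_0=\mu-\tau/M$. To these are added Bernoulli variables of mean $\tau'=\tau/(1+\tau)$, along a uniform matching of the remaining $M'$ rows and columns. We bound the $\chi^2$-divergence of this law from $M$ background rows.

Adding the Bernoulli variable multiplies the $\mathrm{Poi}(\mu_0)$ probability of $N$ by $F(N)=1-\tau'+\tau'N/\mu_0$. Also,
$$
\frac{\mathrm{Poi}(\mu_0)(N)^2}{\mathrm{Poi}(\mu)(N)}=e^{(\mu-\mu_0)^2/\mu}\,\mathrm{Poi}(\mu_0^2/\mu)(N).
$$
Under the last law, $F$ has mean $1-x$ and variance $\tau'^2/\mu$, where $x=\tau\tau'/(M\mu)\le\tau^2$. If $I$ is the overlap of two independent matchings, then
$$
1+\chi^2=e^{\tau^2/\mu}(1-x)^{2M'}\,\mathbb E\Big(1+\frac{\tau'^2}{\mu(1-x)^2}\Big)^I .
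$$
The overlap is the number of fixed points of a uniform permutation, so $\mathbb E(1+t)^I\le e^t$ for $t\ge0$. It follows that
$$
\log(1+\chi^2)\le\frac{(\tau-\tau')^2+2(1-M'/M)\tau\tau'+O(x\tau^2)}\mu=O(k^{-3}).
$$
Summing the total variation errors over the groups gives $O(k^{-1/2})$. At this cost, each small-spike row becomes an independent background row plus $J\mathbf 1\{J\ge2\}\mathbf e_a$.

### C.2 Diffuse rows

With $t=z-1$, a diffuse count has generating function $e^{(\mu+\mu^2/4)t}\cosh(\mu t/2)$. The variable $\mathrm{Poi}(\mu)+2\,\mathrm{Poi}(\mu^2/8)$ has generating function $e^{(\mu+\mu^2/4)t}e^{\mu^2t^2/8}$. Their coefficients in $z$ differ by $O(\mu^4)$ in $\ell_1$, and $kM^2\mu^4\to0$.

We may therefore treat each diffuse row as a background row plus $G\sim\mathrm{Poi}(\tau^2/2)$ *doubles*, each adding two to an independent uniform column. We discard all doubles after the second, at a further cost $O(kM\tau^6)=o(1)$.

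### C.3 Masking

**Lemma 4.** *Let $\pi$ have full support on a countable set, with a blank element of probability $1/e$. Let $\mathcal A$ be the multiset of nonblank values among $k$ independent draws. Let $E,E'$ be random finite sequences of nonblank elements, independent of $\mathcal A$. Put $g_\ell(z_1,\dots,z_\ell)=\mathbb P[E=(z_1,\dots,z_\ell)]/\prod_i\pi(z_i)$, and define $g'_\ell$ likewise. If $g_0\ge1/2$, the laws of the multisets $\mathcal A+E$ and $\mathcal A+E'$ satisfy*
$$
h^2\le2\Big(\sum_{\ell=0}^2k^\ell\|g_\ell-g'_\ell\|_{L^2(\pi^{\otimes\ell})}\Big)^2+\mathbb P[|E|>2]+\mathbb P[|E'|>2]+2(k+1)(1-1/e)^{k-1}.
$$

*Proof.* Remove the outcomes in which the sequence has length above two or the combined multiset has size above $k$. Since $h^2$ is subadditive over sums of measures, this costs at most the last three terms.

For a multiset $A$ of size $i\le k$, the multinomial formula gives
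$$
\frac{\mathbb P[\mathcal A+E=A,\ |E|=\ell]}{\mathbb P[\mathcal A=A]}=\frac{e^{-\ell}}{(k-i+1)\cdots(k-i+\ell)}\sum g_\ell(z_1,\dots,z_\ell),
$$
where the sum runs over ordered choices of $\ell$ distinct positions in $A$. These can be indexed by at most $k^\ell$ tuples of the original draws. So the two remaining densities, relative to the law of $\mathcal A$, differ in $L^2$ by at most $\sum_\ell k^\ell\|g_\ell-g'_\ell\|$. The first density is at least $1/2$, and $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$. ∎

File each row with a planted count under a column $a$, as a pair $(J,B)$ representing the row $B+J\mathbf e_a$. Spike rows are filed under their spike. Diffuse rows are filed under their first double, with any second double included in $B$.

In both experiments, the count matrix is recovered from the files by adding independent background rows and shuffling. It suffices to compare the files.

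The $k$ large spikes at a column supply $\mathcal A$. Here $\pi$ is the law of an independent pair of $J\sim\mathrm{Poi}(1)$ and a background row, with all outcomes $J=0$ merged into the blank. Put $f_0=e\tau^2\mathbf 1\{J=2\}$.

**The bisimilar environment.** The files are independent. With $\rho=\mathbb P[\mathrm{Poi}(\tau)\ge2]$, the small spikes give
$$
g_\ell=\binom k\ell(1-\rho)^{k-\ell}f^{\otimes\ell},\qquad f=e^{1-\tau}\tau^J\mathbf 1\{J\ge2\}.
$$
We have $\rho=\tau^2/2+O(\tau^3)$ and $\|f-f_0\|=O(\tau^3)$.

**The far environment.** The number of filed diffuse rows is $\mathrm{Bin}(kM,\rho')$, where $\rho'=1-e^{-\tau^2/2}$. Replacing it by a Poisson variable of the same mean costs at most $\rho'=o(1)$ in total variation, and makes the files independent. Then
$$
g'_\ell=e^{-k\rho'}\frac{k^\ell}{\ell!}f'^{\otimes\ell},\qquad f'=2e\,\mathbf 1\{J=2\}\big(\mathbb P[G=1]+\mathbb P[G\ge2]\,\mathcal L(B)\big).
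$$
Here $\mathcal L(B)=\sum_bB_b(B_b-1)/(M\mu^2)$ is the likelihood ratio for adding a double. It has mean one and variance $(2+4\mu)/(M\mu^2)=O(\tau^{-2})$. Since $\mathbb P[G\ge2]=O(\tau^4)$, we obtain $\|f'-f_0\|=O(\tau^3)$.

Thus $\|g_\ell-g'_\ell\|$ is $O(k\tau^3)$ for $\ell=0,1$, and $O(k^2\tau^4)$ for $\ell=2$. Either sequence has length above two with probability $O(k^3\tau^6)$. Lemma 4 gives $h^2=O(k^4\tau^6+n^{-2})$ per column. Summing over the $M$ independent columns gives $h^2=o(1)$, and $\mathrm{TV}\le h$ completes the proof. ∎

## D Proof of Proposition 2

Fix a group, and let $Q_w$ be the law of the $2g$ counts in one column given the shift $w$. Let $\Pi_\xi^\pm$ be the product Poisson law with means $\mu(1\pm\chi_\xi(u))$, $u\in\Gamma_0$. Then
$$
Q_w=Q+\frac1{|\Xi|}\sum_{\xi\in\Xi}\chi_\xi(w)R_\xi,\qquad R_\xi=\frac{1-g\mu}4\,(\Pi_\xi^+-\Pi_\xi^-)^{\otimes2},
$$
where $Q$ is the column law obtained by drawing the sign $\eta$ independently for the two matrices.

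Since $\xi\notin\{0,\xi^*\}$, the character $\chi_\xi$ is balanced on $\Gamma_0$. Thus $\Pi_\xi^+$ and $\Pi_\xi^-$ give equal mass to the zero vector, and $R_\xi(v)=0$ unless the total count $|v|$ is at least two. Writing $v!=\prod_iv_i!$, we also have
$$
|R_\xi(v)|\le\frac{(2\mu)^{|v|}}{v!},\qquad Q(v)\ge g\mu\,e^{-2}\,\frac{g^{-|v|}}{v!}.
$$
Consequently,
$$
\sum_v\frac{R_\xi(v)^2}{Q(v)}\le\frac{e^2}{g\mu}\sum_{j\ge2}\frac{(8g^2\mu^2)^j}{j!}\le C(g\mu)^3=\frac C{Mg^3}.
$$

Define $\alpha(w,w')=\sum_vQ_w(v)Q_{w'}(v)/Q(v)-1$. By Cauchy–Schwarz, $|\alpha|\le C/(Mg^3)$. As a function of $w$, it is a linear combination of the characters $\chi_\xi$ with $\xi\in\Xi$. By the choice of $\Xi$, the power $\alpha^j$ is orthogonal to $\chi_{\xi^*}$ whenever $j\le r/20$.

The two laws of the group differ by $2\,\mathbb E[\chi_{\xi^*}(w)Q_w^{\otimes M}]$, with $w$ uniform on $\Gamma$. Applying Cauchy–Schwarz with respect to $Q^{\otimes M}$, and taking an independent copy $w'$,
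$$
\mathrm{TV}^2\le\mathbb E\big[\chi_{\xi^*}(w)\chi_{\xi^*}(w')(1+\alpha(w,w'))^M\big]\le\sum_{j>r/20}(Cg^{-3})^j\le2^{-3r^2/20+O(r)}.
$$
Each group therefore contributes at most $n^{-15/8+o(1)}$ in total variation. There are at most $n$ independent groups, so the total is $o(1)$. ∎
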